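# A Short Proof That Rational Learning Leads to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players in a discounted repeated game, with finitely many actions and perfect monitoring, best respond to beliefs that contain a grain of truth. Kalai and Lehrer (1990) showed that, almost surely, their continuation play is eventually close to that of an ε-equilibrium. We prove this with one telescoping sum and three payoff comparisons, using neither martingale convergence nor compactness. In the ε-equilibrium, each player does for a fixed number of stages what his opponent expects of him, and then returns to his own strategy. The proof also bounds the expected number of dates at which the conclusion fails. A second construction, based on the same sum, makes the two plays coincide outside an event of probability ε. It applies to any number of players who best respond to beliefs that are independent across opponents, provided the true play is absolutely continuous with respect to each player's forecast.

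## 1. Introduction

The main theorem of Kalai and Lehrer (1990), henceforth KL, explains how equilibrium behavior can arise between two players who know neither each other's payoffs nor each other's strategies. If each optimizes against a belief that gives positive probability to the truth, then their play comes to resemble an approximate equilibrium of the repeated game.

The known proofs have two parts. The first shows that forecasts become accurate, and the second produces an equilibrium from accurate forecasts. KL apply the martingale convergence theorem to the posteriors, prove three lemmas about them, and assemble an equilibrium by sorting histories into good and bad ones. The published version (Kalai and Lehrer, 1993a) uses merging in the sense of Blackwell and Dubins (1962). For the second part it calls on a companion paper (1993b), which treats exactly correct forecasts first and reaches approximately correct ones by a limiting argument. Later treatments, such as Sandroni (1998), Wyeth et al. (2025) and Kang (2026), follow or invoke this two-part scheme.¹

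In this paper the second part reduces to the triangle inequality. Here is the idea. Let $(f,g)$ be the strategies played, and let $\tilde g$ and $\tilde f$ be the beliefs of players one and two. The players' forecasts are generated by $(f,\tilde g)$ and $(\tilde f,g)$. They become accurate because each gives every history at least a fixed fraction of its true probability. But so does the pair $(\tilde f,\tilde g)$, which need not be anybody's forecast. Eventually, then, all these pairs play almost alike over the next $N$ stages. Since $f$ is optimal against $\tilde g$, the strategy $\tilde f$ is then almost optimal against $\tilde g$, and symmetrically for player two. The beliefs themselves supply the equilibrium.

Discounting allows us to keep $N$ fixed. For a fixed horizon, the first part of the proof is a telescoping sum.

Several ingredients are borrowed.

1. Theorem 1 is a form of a known estimate, and we claim no novelty for it. The square-root method goes back to Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977); see also Vovk (2007). Bounds on accumulated forecast errors under a grain of truth appear in Solomonoff (1978), Fudenberg and Levine (1992), Sorin (1999) and Hutter (2005).
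2. Having a player act out his opponent's belief is a device of KL, who use it after bad histories. Truncating the game and then returning to the actual strategies comes from Kalai and Lehrer (1993b). So does switching to the beliefs of a player who deviates.
3. The reading of beliefs as an equilibrium is familiar from Aumann and Brandenburger (1995) and Jordan (1995).

What we add is the application of the forecast bound to the third pair $(\tilde f,\tilde g)$, with the short proof and the explicit bound that result. The proof of the main theorem is complete at the end of Section 5. Section 6 adds a direct construction that yields both the finer notion of similarity obtained in Section 5 of KL and the $n$-player theorem of 1993.

¹ The accounts of earlier proofs other than KL's are partly from memory. No argument below relies on them.

## 2. The Model and Assumptions

### 2.1 The Repeated Game

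There are $n$ players, with $n=2$ in the main theorem. Player $i$ has a finite action set $\Sigma_i$, and $\Sigma=\prod_i\Sigma_i$. The set of histories of length $t\ge 0$ is $H_t=\Sigma^t$. We write $|h|$ for the length of $h$, $hk$ for a concatenation, and $p_t$ for the first $t$ terms of an infinite path $p$. Monitoring is perfect, so a strategy of player $i$ assigns a distribution on $\Sigma_i$ to every history.

A strategy profile $s$ induces a probability $P_s$ on paths, and $P_s(h)$ is the probability that play begins with $h$. The continuation of a strategy or profile after $h$ is defined by $s_h(k)=s(hk)$. Thus

$$P_s(hk)=P_s(h)\,P_{s_h}(k). \tag{1}$$

For distributions $x,y$ on a finite set, let $\|x-y\|=\frac12\sum_a|x(a)-y(a)|$. This is the largest difference between the probabilities that they give to an event. For two profiles put

$$d_N(s,s')=\tfrac12\sum_{k\in H_N}|P_s(k)-P_{s'}(k)|,\qquad d(s,s')=\sup_N d_N(s,s').$$

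The distance $d_N$ satisfies the triangle inequality and is nondecreasing in $N$.

### 2.2 The Payoffs

Player $i$ has a stage payoff $u_i:\Sigma\to[0,1]$ and a discount factor $\lambda_i\in(0,1)$. The choice of the range $[0,1]$ only rescales ε. With $a^t$ denoting the actions at stage $t$, his payoff is

$$U_i(s)=(1-\lambda_i)\,E_s\sum_{t\ge0}\lambda_i^t\,u_i(a^{t+1}).$$

A profile is an *ε-equilibrium* if no player can gain more than ε by changing his strategy.

Let $\lambda=\max_i\lambda_i$. The first $N$ stages contribute an amount in $[0,1]$ to the realized payoff, and the remaining stages an amount in $[0,\lambda^N]$. Hence

$$|U_i(s)-U_i(s')|\le d_N(s,s')+\lambda^N. \tag{2}$$

We also use the fact that *best responses persist*: if $s_i$ is a best response to $s_{-i}$ and $P_s(h)>0$, then the same relation holds between their continuations after $h$. Otherwise, switching to a better continuation after $h$ would raise $U_i(s)$.

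### 2.3 Behavior Assumptions

Two players use the strategies $(f,g)$. Player one's belief about his opponent is a strategy $\tilde g$, and player two's is a strategy $\tilde f$. The assumptions are those of KL.

**(A1)** $f$ is a best response to $\tilde g$, and $g$ is a best response to $\tilde f$.

**(A2)** The beliefs contain a grain of truth. That is, $\tilde g$ is equivalent to a mixture that chooses $g$ with probability $\alpha>0$, and $\tilde f$ is equivalent to a mixture that chooses $f$ with probability $\beta>0$.

Equivalent strategies induce the same distribution of play against every strategy of the opponent. So (A2) gives $P_{f,\tilde g}\ge\alpha P_{f,g}$, $P_{\tilde f,g}\ge\beta P_{f,g}$ and $P_{\tilde f,\tilde g}\ge\alpha P_{\tilde f,g}$. Therefore

$$P_{s'}\ge\alpha\beta\,P_{f,g}\quad\text{for each } s'\in\{(f,\tilde g),\ (\tilde f,g),\ (\tilde f,\tilde g)\}. \tag{3}$$

## 3. Statement of the Main Results

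The first result concerns prediction alone.

**Theorem 1:** *For any profiles $s,s'$ and any $N\ge1$,*

$$\sum_h\sqrt{P_s(h)P_{s'}(h)}\;d_N(s_h,s'_h)^2\le 2N,$$

*where the sum runs over all histories. In particular, if $P_{s'}\ge cP_s$ with $c>0$, and $\delta>0$, then the $P_s$-expected number of dates $t$ with $d_N(s_{p_t},s'_{p_t})>\delta$ is at most $2N/(\delta^2\sqrt c)$.*

**Definition:** A profile $s$ *plays ε-like* $s'$ if $|P_s(h)-P_{s'}(h)|\le\varepsilon$ for every history $h$.

This holds whenever $d(s,s')\le\varepsilon$. The next result is the main theorem of KL (their Theorem 2), with the distance $d$ and a bound added.

**Theorem 2:** *Assume (A1) and (A2), and let $\varepsilon>0$. For $P_{f,g}$-almost every path $p$ there is a time $T$ such that, for every $t\ge T$, some ε-equilibrium $(f',g')$ satisfies*

$$d\big((f_{p_t},g_{p_t}),(f',g')\big)\le\varepsilon .$$

*In particular, $(f_{p_t},g_{p_t})$ plays ε-like $(f',g')$. Moreover, if $N\ge1$ and $\lambda^N\le\varepsilon/4$, the expected number of dates at which no such ε-equilibrium exists is at most $96N/(\varepsilon^2\sqrt{\alpha\beta})$.*

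The bound depends neither on the number of actions nor on the complexity of the strategies.

KL's application to incomplete information follows as in their paper. Suppose that the two players' payoff functions, or types, are drawn from a finite set according to a common prior, and that each player is told his own.

**Corollary 1:** *Fix a Harsanyi–Nash equilibrium and a pair of types $(\tau_1,\tau_2)$ of positive prior probability. The strategies of these types satisfy the conclusion of Theorem 2 in the complete information game between $\tau_1$ and $\tau_2$.*

Indeed, each type best responds to the conditional mixture of the opposing types' strategies. So (A1) and (A2) hold with $\alpha=\mathrm{prob}(\tau_2\mid\tau_1)$ and $\beta=\mathrm{prob}(\tau_1\mid\tau_2)$.

In the course of their proof, KL obtain a finer kind of similarity.

**Definition:** Profiles $s$ and $s'$ *play the same up to ε* if there is a measurable set $A$ of paths, with $P_s(A)\ge1-\varepsilon$, such that $P_s$ and $P_{s'}$ agree on all measurable subsets of $A$.

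We prove this refinement in the more general setting of Kalai and Lehrer (1993a). There are $n$ players, who use the profile $s$. The belief of player $i$ is a profile $b^i$ with $b^i_i=s_i$, so he regards his opponents as choosing independently.

**Theorem 3:** *Suppose that, for every $i$, $s_i$ is a best response to $b^i_{-i}$ and $P_s$ is absolutely continuous with respect to $P_{b^i}$. Let $\varepsilon>0$. Then for $P_s$-almost every $p$ and all sufficiently large $t$, some ε-equilibrium plays the same as $s_{p_t}$ up to ε.*

By (3), two players satisfying (A1) and (A2) meet these hypotheses, with $b^1=(f,\tilde g)$ and $b^2=(\tilde f,g)$.

## 4. Proof of Theorem 1

Let $x,y$ be distributions on a finite set, and put $\rho=\sum_a\sqrt{x(a)y(a)}$. By the Cauchy–Schwarz inequality, $\rho\le1$ and

$$\|x-y\|^2\le\tfrac14\sum(\sqrt x-\sqrt y)^2\,\sum(\sqrt x+\sqrt y)^2=(1-\rho)(1+\rho)\le2(1-\rho).$$

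Apply this to the distributions that $s_h$ and $s'_h$ induce on $H_N$, and multiply by $w(h)=\sqrt{P_s(h)P_{s'}(h)}$. By (1),

$$w(h)\,d_N(s_h,s'_h)^2\le2\Big(w(h)-\sum_{k\in H_N}w(hk)\Big). \tag{4}$$

Let $W_t=\sum_{h\in H_t}w(h)$, which lies in $[0,1]$. Summed over $h\in H_t$, the right side of (4) is $2(W_t-W_{t+N})$. The sum over $t$ telescopes and is at most $2(W_0+\dots+W_{N-1})\le2N$.

For the second assertion, the expected number in question is the sum of $P_s(h)$ over the histories with $d_N(s_h,s'_h)>\delta$. Each such history contributes at least $\delta^2\sqrt c\,P_s(h)$ to the sum just bounded. //

## 5. Proof of Theorem 2

Put $\delta=\varepsilon/4$ and take $N\ge1$ with $\lambda^N\le\delta$. Consider the histories $h$ with $P_{f,g}(h)>0$ at which

$$(f_h,\tilde g_h),\ (\tilde f_h,g_h)\text{ and }(\tilde f_h,\tilde g_h)\text{ are all within }\delta\text{ of }(f_h,g_h)\text{ in }d_N. \tag{5}$$

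By (3) and Theorem 1, the expected number of dates $t$ at which $p_t$ is not such a history is at most $3\cdot 2N/(\delta^2\sqrt{\alpha\beta})=96N/(\varepsilon^2\sqrt{\alpha\beta})$. The number of these dates is therefore finite almost surely. It remains to exhibit the equilibrium at such a history $h$.

Let $(f',g')$ follow the beliefs for $N$ stages and the true strategies afterwards:

$$(f'(k),g'(k))=\begin{cases}(\tilde f(hk),\tilde g(hk))&\text{if }|k|<N,\\ (f(hk),g(hk))&\text{if }|k|\ge N.\end{cases}$$

By (5), $(f',g')$ is within $\delta$ of $(f_h,g_h)$ in $d_N$. The two pairs have identical continuations after every history of length $N$. So, by (1), their distance $d_M$ is the same for all $M\ge N$, and their distance $d$ is at most $\delta$.

For any strategy $\sigma$ of player one,

$$U_1(\sigma,g')\ \le\ U_1(\sigma,\tilde g_h)+\delta\ \le\ U_1(f_h,\tilde g_h)+\delta\ \le\ U_1(f',g')+4\delta .$$

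The first inequality is (2), since $g'$ and $\tilde g_h$ agree for $N$ stages. The second holds because best responses persist and $P_{f,\tilde g}(h)>0$ by (3). The third is (2) again, since (5) puts $(f_h,\tilde g_h)$ within $2\delta$ of $(f',g')$ in $d_N$. The argument for player two is symmetric, so $(f',g')$ is an ε-equilibrium. //

## 6. Proof of Theorem 3

Absolute continuity provides a substitute for (3) in which the constant depends on the path.

**Lemma 1:** *Let $P_s$ be absolutely continuous with respect to $P_{s'}$, and let $N\ge1$. For $P_s$-almost every $p$:*

*(a) there is $c>0$ such that $P_{s'}(p_t)\ge cP_s(p_t)$ for all $t$;*

*(b) $d_N(s_{p_t},s'_{p_t})\to0$.*

**Proof:** Let $Z_c$ be the set of paths having a prefix $h$ with $P_{s'}(h)<cP_s(h)$. Partitioning $Z_c$ by the shortest such prefix gives $P_{s'}(Z_c)\le c$. So $\bigcap_m Z_{1/m}$ is null for $P_{s'}$, and hence for $P_s$. This proves (a).

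By Theorem 1, the series

$$\sum_t\sqrt{P_{s'}(p_t)/P_s(p_t)}\;d_N(s_{p_t},s'_{p_t})^2$$

has $P_s$-expectation at most $2N$, so it converges almost surely. Together with (a), this proves (b). //

To prove the theorem we may assume $\varepsilon\le1$. Put $\eta=\varepsilon/6$, take $N$ with $\lambda^N\le\eta$, and set

$$\theta=\frac{\eta}{N\sum_j|\Sigma_j|},\qquad \gamma=\frac{\eta\,\theta^{nN}}{2N}\le\eta .$$

By Lemma 1, for almost every $p$ and all large $t$, the history $h=p_t$ satisfies $P_s(h)>0$ and $d_N(s_h,b^i_h)\le\gamma$ for all $i$. Fix such an $h$. By absolute continuity $P_{b^i}(h)>0$, so the best responses persist. From now on we write $s$ and $b^i$ for $s_h$ and $b^i_h$.

*The construction.* Call an action $a_j$ of player $j$ *rare* at a history $k$ if $s_j(k)(a_j)<\theta$. If a rare action is taken during the first $N$ stages, *blame* the first player to take one, breaking ties by the lowest index. Define $s'(k)=s(k)$ if nobody has been blamed along $k$, and $s'(k)=b^i(k)$ if player $i$ has been blamed.

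*The plays are the same up to $\eta$.* Until someone is blamed, a player $j$ who follows $s'_j$ takes a rare action with probability at most $|\Sigma_j|\theta$ per stage. Hence, whichever players follow $s'$ and whatever the others do,

$$\mathrm{prob}(\text{one of the players following } s' \text{ is blamed})\le\eta. \tag{6}$$

Let $A$ be the set of paths on which nobody is blamed. It is determined by the first $N$ stages, and $s$ and $s'$ agree along all its paths. By (6), $P_{s'}(A)\ge1-\eta$. Thus $s$ and $s'$ play the same up to $\eta$. In particular, $|U_i(s)-U_i(s')|\le\eta$.

*Beliefs are accurate until someone is blamed.* Suppose that $|k|<N$ and nobody is blamed along $k$. Then $P_s(k)\ge\theta^{nN}$. Regard $s(k)$ and $b^i(k)$ as product distributions on $\Sigma$. For $C\subseteq\Sigma$, let $kC$ be the event that $k$ is followed by an element of $C$. Then

$$P_s(k)\,\big|s(k)(C)-b^i(k)(C)\big|\le|P_s(kC)-P_{b^i}(kC)|+|P_{b^i}(k)-P_s(k)|\le2\gamma .$$

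Dividing by $P_s(k)$ and passing to the actions of the opponents of $i$, we get

$$\|s_{-i}(k)-b^i_{-i}(k)\|\le\eta/N. \tag{7}$$

*No deviation gains more than ε.* Let $\sigma$ be any strategy of player $i$. Generate the plays of $(\sigma,s'_{-i})$ and $(\sigma,b^i_{-i})$ together, stage by stage. As long as their histories agree, let their next actions differ with the least possible probability, which is the distance $\|\cdot\|$ between the two action distributions. A first difference within $N$ stages could arise in three ways.

- Nobody has been blamed yet. By (7), this has probability at most $\eta$.
- Player $i$ has been blamed. This has probability zero, because the two profiles then agree.
- Another player has been blamed. By (6), applied to the first play, this has probability at most $\eta$.

So the two profiles are within $2\eta$ in $d_N$. Using in turn (2), the best response property, (2) again, and the bound on $|U_i(s)-U_i(s')|$, we obtain

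$$U_i(\sigma,s'_{-i})\le U_i(\sigma,b^i_{-i})+3\eta\le U_i(b^i)+3\eta\le U_i(s)+5\eta\le U_i(s')+6\eta .$$

Hence $s'$ is an ε-equilibrium. //

## 7. Remarks

### 7.1 Do the Players Predict the Whole Future?

The proofs above needed forecasts only $N$ stages ahead. Theorem 1 of KL asserts accuracy at all horizons at once. That also follows from (4), in the stronger form due to Blackwell and Dubins (1962).

**Proposition 1:** *If $P_s$ is absolutely continuous with respect to $P_{s'}$, then $d(s_{p_t},s'_{p_t})\to0$ for $P_s$-almost every $p$.*

**Proof:** With $w$ as in Section 4, put $\ell(h)=w(h)-\sum_{a\in\Sigma}w(ha)$. These numbers are nonnegative by (4), and their sum telescopes to at most 1. The right side of (4) equals $2\sum_{|k|<N}\ell(hk)$. Letting $N$ grow gives

$$w(h)\,d(s_h,s'_h)^2\le2\sum_k\ell(hk).$$

Fix $c,\delta>0$. Call $h$ *inaccurate* if $P_{s'}(h)\ge cP_s(h)$ and $d(s_h,s'_h)>\delta$. Let $S_T$ consist of the inaccurate histories of length at least $T$ that have no shorter inaccurate prefix of length at least $T$. No two of them have a common extension, so

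$$\delta^2\sqrt c\sum_{h\in S_T}P_s(h)\le2\sum_{|h|\ge T}\ell(h).$$

The right side tends to zero as $T\to\infty$. Thus almost every path has only finitely many inaccurate prefixes. Let $c$ and $\delta$ range over the numbers $1/m$, and apply Lemma 1(a). //

Taking $s=(f,g)$ and $s'=(f,\tilde g)$ gives Theorem 1 of KL.

### 7.2 Is the Return to the True Strategies Necessary?

In Section 5 it serves only to avoid Proposition 1. By that proposition and (3), condition (5) almost surely holds at all late dates with $d$ in place of $d_N$. By (2), payoffs differ by at most the distance $d$. Hence, for every $\sigma$,

$$U_1(\sigma,\tilde g_h)\le U_1(f_h,\tilde g_h)\le U_1(\tilde f_h,\tilde g_h)+2\delta,$$

and likewise for player two. So under (A1) and (A2), the unmodified pair of updated beliefs is eventually an ε-equilibrium that plays ε-like the true continuation.

### 7.3 What Is Not Asserted

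Theorem 2 bounds the expected number of exceptional dates, but not the last of them. For rates of learning, see Sandroni and Smorodinsky (1999). The equilibria are approximate, and Levy (2015) shows that in the rational learning model play can remain mutually singular with that of every exact equilibrium.
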